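# A Large Initial Step Size Can Trap the mS2GD-PDSBB Algorithm at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mS2GD-PDSBB algorithm replaces the Barzilai-Borwein step size by the mean of all earlier step sizes whenever the secant denominator is at most a tolerance $\varepsilon$. It has been reported to converge linearly and to be insensitive to its initial step size. We show that a large initial step size can destroy convergence permanently. For every batch size $b$, sample size $n\ge2b$, inner-loop bound $m\ge\max\{n,6\}$ and $\delta\in(0,1)$, we construct a one-dimensional, $\mu$-strongly convex, elastic-net logistic regression problem with condition number $\kappa\le2n$. Take a small $\varepsilon$, a non-optimal starting point near the solution, and any sufficiently large initial step size. With positive probability, the error $\mu\|w-w_*\|^2$ is then at least $2^{m/2-5}\varepsilon$ in more than $k^{1-\delta}$ of the first $k$ epochs, for all large $k$. For suitable initial step sizes of order $\log(1/\varepsilon)$, the probability tends to one as $\varepsilon\to0$. Conversely, if $m\ge8b\kappa^2$, errors above $50\kappa^4\varepsilon$ almost surely have density zero in every dimension. For one-dimensional ridge regression, under stability and nondegeneracy conditions, we obtain an exact criterion for almost sure convergence from all initializations. It has a phase transition where an explicit index equals $1/2$.

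Keywords: Adaptive step size; edge of stability; lower bound; mS2GD algorithm

## INTRODUCTION

Many machine learning models are trained by minimizing an average loss together with a regularizer. This study concerns the problem

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F=\frac1n\sum_{i=1}^nf_i,\qquad R(w)=\frac{\lambda_2}2\|w\|^2+\lambda_1\|w\|_1,\tag{1}$$

where $\lambda_1,\lambda_2\ge0$. In logistic regression, $f_i(w)=\log(1+\exp(-z_i^Tw))$, where $z_i$ is a feature vector multiplied by its label.

Xiao and Zhang (2014) solved strongly convex problems of this form at a linear rate by proximal variance reduction. Konečný et al. (2016) added mini-batches and obtained the mini-batch semi-stochastic gradient descent (mS2GD) algorithm. Both methods need a tuned step size. Tan et al. (2016) computed the step size of the stochastic variance reduced gradient (SVRG) method from the Barzilai-Borwein (BB) formula (Barzilai & Borwein 1988). Li, Wang and Giannakis (2020) combined this formula with averaging and adaptive inner loops.

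Shi, Shuib and Alwadood (2023) proposed the Positive Defined Stabilized Barzilai-Borwein (PDSBB) rule, which falls back on the mean of the earlier step sizes when the BB denominator is small. Shi, Shuib and Alwadood (2026) applied it to mS2GD. Their Theorem 1 states a linear rate in expectation without any condition on the initial step size $\eta_0$, and their experiments show little sensitivity to $\eta_0$. Their proof, however, applies the upper bound on BB steps to every term of the mean, including $\eta_0$.

A large $\eta_0$ can obviously spoil the first epochs. The question is whether the algorithm recovers, so that the theorem extends to all $\eta_0$ with a larger constant or a slower rate. We show that no polynomial rate holds for the whole problem class. The running mean can descend towards a step size at which the method is neutrally stable and never cross it. Table 1 summarizes the gap.

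TABLE 1. Role of the initial step size in BB-type variance reduction

| Algorithm | Authors | Use of $\eta_0$ | Result |
|---|---|---|---|
| SVRG-BB | Tan et al. (2016) | First epoch only | Linear rate for smooth problems and large $m$ |
| mS2GD-PDSBB | Shi, Shuib & Alwadood (2026) | Every fallback step | Linear rate stated without a condition on $\eta_0$ |
| mS2GD-PDSBB | This study | Every fallback step | For large $\eta_0$, large errors can occupy $k^{1-\delta}$ of the first $k$ epochs |

Several ideas used here have precedents. Burdakov, Dai and Huang (2019) showed that the plain BB method can cycle. In our examples the BB steps contract, and the safeguard causes the failure. Chemnitz and Engel (2024) characterized the stability of constant-step stochastic gradient descent by a Lyapunov exponent, and we use the analogous quantity. Attraction to a stability boundary is known in feedback systems (Moreau & Sontag 2003), in neural network training (Cohen et al. 2021) and for Adam (Fong & Yang 2026). Our threshold $1/2$, and the martingale normalization behind it, parallel the theory of Friedman's urn (Freedman 1965).

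The second section gives the algorithm, the theorems and their proofs. The third discusses their meaning and scope, and the last concludes.

## MATERIALS AND METHODS

### MS2GD-PDSBB ALGORITHM

A subscript $I$ denotes the average over a mini-batch $I$.

**Algorithm 1: mS2GD-PDSBB** (Shi, Shuib & Alwadood 2026)

Input: $\tilde w_0$, $\eta_0>0$, $\varepsilon>0$, $m$ and $b$. For $k=0,1,\dots$:

1. Choose $g'_k\in\partial P(\tilde w_k)$. If $k\ge1$, put $s_k=\tilde w_k-\tilde w_{k-1}$ and $y_k=g_k'-g_{k-1}'$, and set
$$\eta_k=\frac bm\frac{\|s_k\|^2}{s_k^Ty_k}\ \text{ if }s_k^Ty_k>\varepsilon,\qquad \eta_k=\bar\eta_k:=\frac1k\sum_{i=0}^{k-1}\eta_i\ \text{ otherwise.}$$
2. Draw $t_k$ uniformly from $\{1,\dots,m\}$. Draw independent uniform $b$-subsets $I_0,\dots,I_{t_k-1}$ of $\{1,\dots,n\}$.
3. Starting from $w_0=\tilde w_k$, compute
$$w_{t+1}=\mathrm{prox}_{\eta_kR}\big(w_t-\eta_k[\nabla f_{I_t}(w_t)-\nabla f_{I_t}(\tilde w_k)+\nabla F(\tilde w_k)]\big).$$
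4. Set $\tilde w_{k+1}=w_{t_k}$.

Three remarks fix the notation.

a) Put $\phi_i=f_i+\frac{\lambda_2}2\|\cdot\|^2$, and let $\phi$ be their average. An inner step of size $\eta$ can be written as
$$w_{t+1}=\mathrm{prox}_{\zeta\lambda_1\|\cdot\|_1}(w_t-\zeta V_t),\qquad \zeta=\frac{\eta}{1+\lambda_2\eta},\tag{2}$$
where $V_t=\nabla\phi_{I_t}(w_t)-\nabla\phi_{I_t}(\tilde w_k)+\nabla\phi(\tilde w_k)$.

b) Epoch $k\ge1$ is a *BB epoch* ($B_k=1$) if $s_k^Ty_k>\varepsilon$, and a *fallback epoch* ($B_k=0$) otherwise. A *run* is a maximal interval of epochs of one kind. The mean moves only in BB epochs:
$$\bar\eta_{k+1}=\bar\eta_k-B_k\frac{\bar\eta_k-\eta_k}{k+1}.\tag{3}$$

c) The draws $\omega_k=(t_k,I_0,\dots,I_{t_k-1})$ are independent and identically distributed on a finite set. The history before $\omega_k$ is denoted by $\mathcal F_k$. It determines $\tilde w_k$, $B_k$ and $\eta_k$.

**Assumption 1** Each $f_i$ is convex, each $\nabla\phi_i$ is $L$-Lipschitz, and $\phi$ is $\mu$-strongly convex.

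This assumption holds throughout. Let $\kappa=L/\mu$, let $w_*$ be the minimizer, and put $e_k=\tilde w_k-w_*$. The set of *spikes of height $N$* is
$$Z(N)=\{k\ge1:\ \mu\|e_k\|^2\ge N\varepsilon\}.$$
At each of these epochs, $P(\tilde w_k)-P(w_*)\ge N\varepsilon/2$.

We use four standard facts (Neveu 1975; Williams 1991).

- **(P1)** A martingale with $S_0=0$ and increments bounded by $C$ satisfies $\mathbb P(\max_{j\le l}|S_j|\ge x)\le2e^{-x^2/(2C^2l)}$.
- **(P2)** Such a martingale is almost surely unbounded above on the event that the conditional variances of its increments have infinite sum.
- **(P3)** For uniformly bounded, nonnegative, adapted $U_k$, the series $\sum U_k$ and $\sum\mathbb E[U_k\mid\mathcal F_{k-1}]$ almost surely converge or diverge together. When they diverge, the ratio of their partial sums tends to one.
- **(P4)** For an event $\mathcal T$ determined by the whole history, $\mathbb P(\mathcal T\mid\mathcal F_k)\to1$ almost surely on $\mathcal T$.

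We begin with a guarantee that holds for every initial step size.

**Theorem 1** Let $m\ge8b\kappa^2$. For every $d$, $\tilde w_0$, $\eta_0$ and $\varepsilon$, almost surely
$$\sum_{k\in Z(50\kappa^4)}\frac1k<\infty .$$
In particular, $Z(50\kappa^4)$ has density zero. If $\eta_0\le\eta_s:=\mu/(4L^2)$, then $\mathbb E\|e_k\|^2$ decays geometrically.

*Proof* We first use a distance recursion in the manner of Tan et al. (2016). The vector $V_t-\nabla\phi(w_*)$ equals $\nabla\phi_{I_t}(w_t)-\nabla\phi_{I_t}(w_*)$ minus the centered version of $\nabla\phi_{I_t}(\tilde w_k)-\nabla\phi_{I_t}(w_*)$. Its second moment is therefore at most $2L^2(\|w_t-w_*\|^2+\|e_k\|^2)$. If $\eta_k\le\eta_s$, nonexpansiveness of the proximal map in (2) gives, conditionally on $\mathcal F_k$,
$$\mathbb E\|w_{t+1}-w_*\|^2\le(1-\tfrac32\zeta\mu)\,\mathbb E\|w_t-w_*\|^2+\tfrac12\zeta\mu\|e_k\|^2 .$$
Induction on $t$ yields
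$$\mathbb E[\|e_{k+1}\|^2\mid\mathcal F_k]\le(1-\zeta\mu)\|e_k\|^2.\tag{4}$$

Every BB step is at most $b/(m\mu)\le\eta_s/2$. Since $\|y_k\|\le L\|s_k\|+2\lambda_1\sqrt d$, the condition $s_k^Ty_k>\varepsilon$ bounds $\|s_k\|$ from below, and hence also the BB step. Thus all step sizes have a positive deterministic lower bound. Once $\bar\eta_k\le\eta_s$, inequality (4) applies in every later epoch. This proves the last assertion, and it shows that $e_k\to0$ almost surely on the event that the mean ever falls to $\eta_s$ or below.

Suppose instead that $\bar\eta_k>\eta_s$ for all $k$. Then (3) gives $\sum B_k/k<\infty$. In a fallback epoch with $t_k=1$, (2) shows that
$$-s_{k+1}/\zeta+\nabla\phi(\tilde w_{k+1})-\nabla\phi(\tilde w_k)\in\partial P(\tilde w_{k+1}).$$
Hence $\mu\|e_{k+1}\|\le(1/\zeta+L)\|s_{k+1}\|$. Since $1/\zeta\le4L^2/\mu+L$, we get $\|e_k\|\le7\kappa^2\|s_{k+1}\|$. If also $k\in Z(50\kappa^4)$, then $s_{k+1}^Ty_{k+1}\ge\mu\|s_{k+1}\|^2>\varepsilon$. Each fallback epoch in $Z(50\kappa^4)$ is thus followed by a BB epoch with conditional probability at least $1/m$. Applying (P3) to $B_k/k$ finishes the proof. ∎

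### CRITICAL STEP SIZES

From now on, $d=1$ and each $f_i$ is of class $C^3$. Put
$$A_i=\phi_i''(w_*),\qquad\mu_*=\phi''(w_*),\qquad\theta=\frac b{m\mu_*}.$$
For a draw $\omega=(t,I_0,\dots,I_{t-1})$, define the *multiplier* $M(\omega,\eta)=x_t$ by
$$x_0=1,\qquad x_{j+1}=(1-\zeta A_{I_j})x_j+\zeta(A_{I_j}-\mu_*).\tag{5}$$
It is a polynomial in $\zeta$, and it is nonconstant because its derivative at $0$ is $-t\mu_*$. Also $\mathbb Ex_j=(1-\zeta\mu_*)^j$. The Lyapunov exponent is
$$\Lambda(\eta)=\mathbb E\log|M(\omega,\eta)|\in[-\infty,\infty).$$

**Assumption 2** We have $m\ge2$, $\Lambda<0$ on $(0,\theta]$, and $M(\omega,\theta)\notin\{0,1\}$ for every $\omega$. The problem is of one of two types.

- *Quadratic type (ridge regression):* every $f_i$ is quadratic and $\lambda_1=0$.
- *Smooth type:* $w_*>0$, $\lambda_2>0$, and every $\omega$ satisfies $|M(\omega,\theta)|<1$ and $\lim_{\eta\to\infty}M(\omega,\eta)\notin\{0,1\}$.

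Assumption 2 holds throughout this subsection. For the smooth type, $\zeta$ is bounded, and the proximal map in (2) is a translation as long as its output is positive. Taylor expansion near $w_*$ therefore gives, uniformly in $\eta_k$,
$$e_{k+1}=\big(M(\omega_k,\eta_k)+O(|e_k|)\big)e_k,\qquad s_ky_k=\big(\mu_*+O(|e_{k-1}|+|e_k|)\big)s_k^2.\tag{6}$$
For the quadratic type, (6) holds globally without error terms, and every BB step equals $\theta$.

A *critical step size* is a positive zero $\eta_*$ of $\Lambda$. It is *regular* if $\Lambda'(\eta_*)\ne0$ and $M(\omega,\eta_*)\ne1$ for every $\omega$. Its *index* is
$$c=\frac{D\,\Lambda'(\eta_*)}{\beta},\qquad D=\eta_*-\theta>0,\qquad\beta=-\Lambda(\theta)>0.\tag{7}$$
At a regular $\eta_*$, the variable $\log|M(\omega,\eta_*)|$ has positive variance. Otherwise $M\equiv-1$, which contradicts $\mathbb Ex_2\ge0$.

Fix a regular $\eta_*$, and put
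$$h_k=\bar\eta_k-\eta_*,\qquad X_k=\log(|e_k|/\sqrt\varepsilon).$$
Let $r=0$ for the quadratic type and $r=\sqrt\varepsilon$ for the smooth type. Constants $C$ depend only on the problem, $m$, $b$ and $\eta_*$.

Call an epoch *admissible* if its step size lies in a fixed small neighborhood of $\theta$ or of $\eta_*$, and its initial error is nonzero and, for the smooth type, small. The multipliers then stay away from $0$ and $1$. If epoch $k-1$ is admissible, (6) shows that $|e_{k-1}|$, $|e_k|$ and $\sqrt{s_ky_k}$ are comparable. Hence
$$|X_k-X_{k-1}|\le C,\qquad B_k=1\Rightarrow X_k\ge-C,\qquad B_k=0\Rightarrow X_k\le C.\tag{8}$$
Let $C_0$ be twice this constant. Then $|X_K|\le C_0$ whenever a fallback run begins at $K$ after two admissible epochs.

Given a small $h^\circ>0$, call $K$ a *start* if $B_K=0$, $|X_K|\le C_0$ and $0<h_K\le h^\circ$. Condition on a history in which $K$ is a start, and let $\tau=\inf\{k>K:h_k\le0\}$.

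If $h^\circ+r$ is small, all epochs in $[K,\tau)$ are admissible and $h_k$ is nonincreasing there. For the smooth type this follows by induction together with $|e_k|\le Cr$, because BB epochs contract and fallback epochs obey (8). For $K\le k<\tau$ we can thus write
$$X_{k+1}-X_k=-\beta B_k+(1-B_k)\Lambda(\eta_*+h_k)+\xi_k+O(|e_k|),\tag{9}$$
where the $\xi_k$ are bounded martingale differences. The last term is absent for the quadratic type.

For the smooth type, also define the bounded martingale differences $\xi_k'=(|e_{k+1}|-\mathbb E[|e_{k+1}|\mid\mathcal F_k])/r$. For the quadratic type, put $\xi_k'=0$. Set $\xi_k=\xi_k'=0$ for $k\ge\tau$. With all sums starting at $K$, put
$$n_l=\sum_{k<l}B_k,\qquad H_l=\sum_{k<l}h_k,\qquad E_l=\sum_{k<l}(h_k^2+B_kh_k)+rn_l,$$
$$\Xi_l=1+\max_{j\le l}\Big(\Big|\sum_{k<j}\xi_k\Big|+\Big|\sum_{k<j}\xi_k'\Big|\Big).$$
By (P1), $\mathbb E\,\Xi_l\le C\sqrt l$.

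**Lemma 1** Let $c>0$, and let $h^\circ+r$ be small. For $K\le l\le\tau$,
$$\beta n_l=\Lambda'(\eta_*)H_l+O(E_l+\Xi_l),\tag{10}$$
$$lh_l=Kh_K+(1-c)H_l+O(E_l+\Xi_l),\tag{11}$$
$$n_l\le C(H_l+\Xi_l),\qquad H_l\le C(n_l+\Xi_l).\tag{12}$$

*Proof* We first sum the error terms in (9) for the smooth type. The strict Jensen inequality gives $\mathbb E|M(\omega,\eta_*)|>1$. Hence $\mathbb E[|e_{k+1}|\mid\mathcal F_k]\ge(1+1/C)|e_k|$ in fallback epochs. In every epoch it follows that
$$|e_k|\le C\big(|e_{k+1}|-|e_k|-r\xi_k'\big)+O(rB_k).$$
Telescoping gives $\sum_{i\le k<l}|e_k|\le Cr(\Xi_l+n_l-n_i)$. For both types and $K\le i\le l$, we obtain
$$X_l-X_i=-(\beta+O(r))(n_l-n_i)+\sum_{i\le k<l}(1-B_k)\Lambda(\eta_*+h_k)+O(\Xi_l).\tag{13}$$

Let $i\ge K$ be the first epoch of the run containing $l$, so that $|X_i|\le C$. In a fallback run, (8) gives $X_l\le C$, and (13) gives $X_l\ge-C\Xi_l$ because $\Lambda(\eta_*+h_k)>0$. In a BB run, (8) gives $X_l\ge-C$, and (13) gives $X_l\le C\Xi_l$. Thus $X_l=O(\Xi_l)$. Taking $i=K$ in (13) and expanding $\Lambda$ proves (10).

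The definition of the mean gives
$$(k+1)h_{k+1}-kh_k=\eta_k-\eta_*=(1-B_k)h_k-B_k(D+O(r)).\tag{14}$$
Summing and using (10) proves (11). Finally, $E_l\le(h^\circ+r)(H_l+n_l)$, so (10) implies (12). ∎

**Lemma 2** Let $0<c<1/2$ and $\delta>0$. Fix a sufficiently small $h^\circ$, and let $r$ be sufficiently small. Suppose that $K$ is a start with $h_K\ge h^\circ/2$. With conditional probability tending to one as $K\to\infty$, uniformly in $\varepsilon$ and the history,
$$\tau=\infty,\qquad h_l\to0,\qquad n_l/l^{1-c-\delta}\to\infty.\tag{15}$$
For the quadratic type, on the same event there is a $W\in(0,\infty)$ such that
$$h_l\sim Wl^{-c},\qquad n_l\sim\frac{cW}{(1-c)D}\,l^{1-c}.\tag{16}$$

*Proof* Choose $0<\sigma<\min\{c/5,\delta/2\}$ such that $a=1-c-3\sigma>1/2$, and put $\nu=a+\sigma$. By (P1), the event that $\Xi_l\le l^a$ for all $l\ge K$ has probability at least $1-\sum_{l\ge K}4\exp(-l^{2a-1}/C)$. On this event, for small $h^\circ+r$, Lemma 1 gives
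$$|lh_l-Kh_K-(1-c)H_l|\le\sigma H_l+Cl^a\qquad(K\le l\le\tau).\tag{17}$$

Put $Q=h_KK^{1-\nu}/2$. We prove $h_l\ge Ql^{\nu-1}$ by induction. This holds at $l=K$. If it holds before $l$, then $l\le\tau$ and $H_l\ge Q(l^\nu-K^\nu)/\nu$. By (17),
$$lh_l\ge2QK^\nu+(1+\sigma/\nu)Q(l^\nu-K^\nu)-Cl^\nu\ge Ql^\nu,$$
provided that $K$ is so large that $\sigma Q\ge C$. Hence $\tau=\infty$, and $H_l$ grows at least like $l^\nu$. By (12), so does $n_l$.

In the rest of this proof, implied constants may depend on $K$. The upper bound in (17) gives
$$H_{l+1}\le\Big(1+\frac{1-c+\sigma}l\Big)H_l+O(l^{a-1}).$$
Therefore $H_l$ and $n_l$ are $O(l^{1-c+\sigma})$, and $h_l=O(l^{-c+\sigma})$. This proves (15).

For the quadratic type, partial summation now gives $E_l=O(l^{1-2c+2\sigma})=O(l^a)$. Equation (11) becomes
$$H_{l+1}=\Big(1+\frac{1-c}l\Big)H_l+O(l^{a-1}).$$
Divide by $\prod_{j\le l}(1+(1-c)/j)$ and sum. It follows that $H_l/l^{1-c}$ converges, and that a zero limit would imply $H_l=O(l^a)$. Since $\nu>a$, the limit is positive. Equations (11) and (10) give (16). ∎

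**Lemma 3** In the setting of Lemma 2, fix $e_0\ne0$, sufficiently small for the smooth type. Suppose that
$$\frac{\eta_0}{\log(1/\varepsilon)}\in\mathcal J:=\Big[\frac{D+0.6h^\circ}{2\beta},\ \frac{D+0.9h^\circ}{2\beta}\Big].$$
With probability tending to one as $\varepsilon\to0$, the first fallback epoch is a start and the conclusions of Lemma 2 hold.

*Proof* Put $\ell=\log(1/\varepsilon)$. For the quadratic type, $\log|e_1|$ and $\log|s_1|$ are $O(\log\ell)$, because each $M(\omega,\cdot)$ is a nonconstant rational function. For the smooth type they are bounded, by (6) and the condition at $\eta=\infty$. Thus $B_1=1$ for small $\varepsilon$.

Let $K$ be the first fallback epoch, and put $T_k=\sum_{1\le j<k}\log|M(\omega_j,\theta)|$. For $1\le k\le K$,
$$X_k=\ell/2+T_k+O(\log\ell),\qquad\sum_{1\le j<k}\eta_j=k\theta+O(1).$$
For the smooth type, the errors from (6) are summable here because $|e_j|$ decreases geometrically.

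Almost surely $T_k/k\to-\beta$. By (8), $K$ is finite, $K\to\infty$ as $\varepsilon\to0$, and $|X_K|\le C_0$. Hence $K/\ell\to1/(2\beta)$. Consequently $h_K=\eta_0/K-D+o(1)$ lies in $[h^\circ/2,h^\circ]$ with probability tending to one, and Lemma 2 applies. ∎

**Lemma 4** For the quadratic type, if $c\ge1/2$ or $c<0$, then the event
$$\mathcal T=\{e_k\ne0\text{ and }h_k>0\text{ for all }k\ge1,\text{ and }h_k\to0\}$$
has probability zero.

*Proof* On $\mathcal T$, equation (3) shows that there are infinitely many BB epochs and that $\sum B_k/k<\infty$. Hence some epoch $K$ is a start. It suffices to argue conditionally on each such history.

*Case $c\ge1/2$.* On $\mathcal T$ we have $\sum n_l/l^2<\infty$. Also $\sum\Xi_l/l^2<\infty$ almost surely. By (12), $\sum H_l/l^2<\infty$, and therefore $\sum h_k/k<\infty$.

Since $\Lambda(\theta)<0$, we have $\mathbb E|M(\omega,\theta)|^{1/C}\le1$ for a large $C$. Any sum $\sum_{i\le j<l}\log|M(\omega_j,\theta)|$ thus exceeds $x$ with probability at most $e^{-x/C}$. A union bound over $i$, the Borel-Cantelli lemma and (8) give $X_l\le C+l^{1/4}$ for all large $l$, almost surely on $\mathcal T$.

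Put $Y_k=kh_k-(D/\beta)X_k$. The drifts of the BB epochs in (9) and (14) cancel, so
$$Y_{k+1}-Y_k=(1-B_k)\Big(h_k-\frac D\beta\Lambda(\eta_*+h_k)\Big)-\frac D\beta\xi_k\le\Big(\frac12+Ch_k\Big)h_k-\frac D\beta\xi_k.$$
For $k<\tau$, define $\pi_K=1$ and $\pi_{k+1}=\pi_k\big(1+(\frac12+Ch_k)/k\big)$. Then $\pi_{k+1}$ is determined by $\mathcal F_k$, and $\pi_k$ is of order $\sqrt k$ on $\mathcal T$. Since $h_k\le Y_k/k+O(k^{-3/4})$,
$$\frac{Y_{k+1}}{\pi_{k+1}}\le\frac{Y_k}{\pi_k}+O(k^{-5/4})-\frac D\beta\frac{\xi_k}{\pi_{k+1}},$$
with a random implied constant.

Moreover, $Y_k/\pi_k\ge-O(k^{-1/4})$. The martingale $\sum_{k<\tau}\xi_k/\pi_{k+1}$ is therefore bounded above on $\mathcal T$. Its conditional variances sum to at least a positive multiple of $\sum(1-B_k)/k=\infty$. By (P2), $\mathbb P(\mathcal T)=0$.

*Case $c<0$.* Now $\Lambda(\eta_*+h_k)<0$. Summing (9) up to the last BB epoch before $l$ and using (8) gives $n_l\le C\Xi_l$. On $\mathcal T$,
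$$h_l=\sum_{k\ge l}B_k\frac{D+h_k}{k+1}\le C\sum_{j>l}\frac{\Xi_j}{j^2}.$$
The right side has expectation $O(l^{-1/2})$. By Fatou's lemma, almost surely on $\mathcal T$ there is an integer $N$ with $h_l\le N/\sqrt l$ infinitely often. Moving $l$ back to just after the preceding BB epoch preserves this inequality. We may thus also assume $X_l\ge-C$.

For such an $l$, suppose that $\tau>2l$. By (3), the interval $[l,2l)$ contains at most $2lh_l/D\le CN\sqrt l$ BB epochs. For large $l$, (8) then gives $X_{2l}\le CN\sqrt l$. Since $X_{k+1}-X_k=\log|M(\omega_k,\eta_*)|+O(h_k+B_k)$,
$$\sum_{l\le k<2l}\log|M(\omega_k,\eta_*)|\le CN\sqrt l.$$
The left side is a centered, nondegenerate random walk independent of $\mathcal F_l$. By the central limit theorem, this inequality fails with probability at least some $p_N>0$ for all large $l$. Hence $\mathbb P(\mathcal T\mid\mathcal F_l)\le1-p_N$ infinitely often on $\mathcal T$. By (P4), $\mathbb P(\mathcal T)=0$. ∎

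**Theorem 2** Consider a problem of quadratic type satisfying Assumption 2.

(a) Suppose that all critical step sizes are regular and that none has index in $(0,1/2)$. Then $\limsup_k k^{-1}\log|e_k|<0$ almost surely, for every $\tilde w_0$, $\eta_0$ and $\varepsilon$.

(b) Suppose that a regular critical step size $\eta_*$ has index $c\in(0,1/2)$. Fix any $\tilde w_0\ne w_*$, and let $\eta_0/\log(1/\varepsilon)\in\mathcal J$. With probability tending to one as $\varepsilon\to0$, the iterates do not converge, $\bar\eta_k-\eta_*\sim Wk^{-c}$ for some $W>0$, and the number of BB epochs is asymptotic to a positive multiple of $k^{1-c}$.

*Proof* Part (b) follows from Lemma 3, since $\mu_*s_k^2>\varepsilon$ in every BB epoch.

For (a), we may assume that $e_k$ never vanishes, because $w_*$ is a fixed point. The mean moves monotonically from $\eta_0$ towards $\theta$, so it has a limit $\eta_\infty>0$.

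Suppose that $\Lambda(\eta_\infty)>0$. Then $\eta_\infty>\theta$, and (3) shows that BB epochs have density zero. The law of large numbers gives $|e_k|\to\infty$. Every late epoch with $t_k=1$ is then followed by a BB epoch. Such epochs have density $1/m$, which is a contradiction.

Suppose that $\Lambda(\eta_\infty)=0$. Regular critical step sizes are isolated, so there are countably many. By Lemma 4, almost surely $\bar\eta_k=\eta_\infty$ eventually, and there are no further BB epochs. From then on $X_k$ is a centered, nondegenerate random walk. It is unbounded above, which contradicts (8).

Thus $\Lambda(\eta_\infty)<0$ almost surely. For a small rational $\varrho>0$, the continuous function $\Lambda_\varrho(\eta)=\mathbb E\log(|M(\omega,\eta)|+\varrho)$ is negative at $\theta$ and at $\eta_\infty$. These are the only possible limit points of $\eta_k$. For each rational $\varrho$, the variables $\log(|M(\omega_k,\eta_k)|+\varrho)-\Lambda_\varrho(\eta_k)$ are bounded martingale differences. Their averages tend to zero by (P1), which proves (a). ∎

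### LOWER BOUND FOR LOGISTIC REGRESSION

We now construct problems with an arbitrarily small index.

**Lemma 5** Let $n\ge2b$, $m\ge n$ and $c_0>0$. There is a logistic regression problem of smooth type satisfying Assumption 2, with $\lambda_1>0$, $\mu=\lambda_2\ge3/4$ and $\kappa\le2n$, that has a regular critical step size of index in $(0,c_0)$. There is also a problem of quadratic type with the same multipliers.

*Proof* Put $p=b/n\le1/2$. For a parameter $q\ge1$, prescribe the curvatures
$$A_1=\dots=A_{n-1}=1,\qquad A_n=1+bq,$$
so that $\mu_*=1+pq$. Call a batch *special* if it contains sample $n$. This happens with probability $p$. Special batches have $A_I=1+q$, and the others have $A_I=1$. Let $\Gamma(\zeta)$ denote $\mathbb E\log|M|$ as a function of $\zeta$. It does not depend on $\lambda_2$.

*Step 1: A zero of $\Gamma$.* Take $\zeta=1$ in (5). The first step, and every step with a non-special batch, sets $x$ to $-pq$. A special batch maps $x$ to $-qx+(1-p)q$. Hence $M=u_J$, where $J$ is the number of consecutive special batches at the end of $I_1,\dots,I_{t-1}$, and
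$$u_j=\bar u-(-q)^j(pq+\bar u),\qquad\bar u=\frac{(1-p)q}{1+q}.$$
The sign of $u_j$ is $(-1)^{j+1}$, and
$$pq^{j+1}\le|u_j|\le q^{j+1},\qquad |u_0|=pq.\tag{18}$$
Thus $\Gamma(1)<0$ at $q=1$, and $\Gamma(1)>0$ at $q=1/p$. Fix $q\in(1,1/p)$ with $\Gamma(1)=0$. No $u_j$ equals $1$, because the positive ones are at least $u_1=pq^2+(1-p)q>1$.

Since $\mathbb P(J=0)\ge1-p$ and $\mathbb EJ\le p/(1-p)$, (18) gives $0\le(1-p)\log p+(\log q)/(1-p)$. Therefore
$$q\ge p^{-1/4}\ge2^{1/4}.\tag{19}$$

*Step 2: The zero is simple.* Differentiating (5) at $\zeta=1$ gives
$$x_0'=0,\qquad x_{j+1}'=(1-A_{I_j})x_j'+x_{j+1}-x_j.$$
Condition on $t$ and $J$, and put $i=t-J\ge1$. Then $x_i'=-pq-x_{i-1}$. The conditioning does not involve $I_0,\dots,I_{i-2}$, so $x_{i-1}$ has conditional mean $(-pq)^{i-1}\ge-pq$.

Let $v_j$ be the conditional mean of $x'_{i+j}$. Then $v_0\le0$ and $v_{j+1}=-qv_j+u_{j+1}-u_j$ for $j<J$. By induction, $v_j/u_j\ge0$, with strict inequality for $j\ge1$. Hence $\Gamma'(1)=\mathbb E[v_J/u_J]>0$.

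*Step 3: BB steps contract.* If $0<\zeta\le\theta$, then
$$\zeta A_I\le\frac{b(1+q)}{m(1+pq)}\le\frac nm\le1.$$
By (5), $x_{j+1}$ is a convex combination of $x_j$ and $(A_I-\mu_*)/A_I$, with positive weight on the latter. That number equals $-pq$ or $\bar u$, and both lie in $(-1,1)$. Thus $|M|<1$ for every draw.

*Step 4: The index.* For $\lambda_2\in[3/4,1)$, the value $\zeta=1$ corresponds to $\eta_*=1/(1-\lambda_2)$. There $\Lambda'(\eta_*)=(1-\lambda_2)^2\Gamma'(1)$, so
$$0<c\le(1-\lambda_2)\Gamma'(1)/\beta.$$
The step size $\theta$ corresponds to some $\zeta\in[\theta/(1+\theta),\theta]$. By Step 3 and compactness, $\beta$ has a positive lower bound independent of $\lambda_2$.

Choose $\lambda_2$ so close to $1$ that $c<c_0$. Avoid the finitely many values for which a multiplier vanishes at $\zeta=\theta/(1+\lambda_2\theta)$, or equals $0$ or $1$ at $\zeta=1/\lambda_2$. The losses $f_i(w)=\frac12(A_i-\lambda_2)w^2$ give the quadratic problem.

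*Step 5: Logistic data.* For small $w_*>0$, the implicit function theorem gives $z_i>0$ with
$$f_i''(w_*)=\frac{z_i^2}{4\cosh^2(z_iw_*/2)}=A_i-\lambda_2,$$
and $z_i\to2\sqrt{A_i-\lambda_2}$ as $w_*\to0$. Set $\lambda_1=-F'(w_*)-\lambda_2w_*$. This is positive for small $w_*$, and it makes $w_*$ the minimizer of (1).

We can take $\mu=\lambda_2$ and $L=\lambda_2+\max_iz_i^2/4$. As $w_*\to0$, $L\to1+bq<n+1$. Hence $\kappa\le4(n+1)/3\le2n$ for small $w_*$. ∎

**Theorem 3** Let $b\ge1$, $n\ge2b$, $m\ge\max\{n,6\}$ and $\delta\in(0,1)$. There are a one-dimensional logistic regression problem (1) with $\lambda_1,\lambda_2>0$ and $\kappa\le2n$, a neighborhood $U$ of $w_*$, a number $\varepsilon_0>0$ and an interval $\mathcal J\subset(0,\infty)$ of positive length with the following property. For every $\tilde w_0\in U\setminus\{w_*\}$, the event
$$\frac{|Z(2^{m/2-5})\cap[1,k]|}{k^{1-\delta}}\longrightarrow\infty\tag{20}$$

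(a) has positive probability for every $\varepsilon\le\varepsilon_0$ and all sufficiently large $\eta_0$;

(b) has probability tending to one as $\varepsilon\to0$ if $\eta_0/\log(1/\varepsilon)\in\mathcal J$.

*Proof* Take the problem of Lemma 5 with $c<\delta/2$, and use Lemma 2 with $\delta/2$ in place of $\delta$. Let $\omega^+$ and $\omega^{++}$ be draws consisting of special batches, with $t=2$ and $t=m$, respectively. For $\eta\ge\eta_*$ we have $1\le\zeta\le4/3$. By (5),
$$M(\omega^+,\eta)=(\zeta(1+q)-1)(\zeta\mu_*-1)+\zeta(1-p)q\ge u_1>1.\tag{21}$$

*Step 1: Almost surely, (15) implies (20).* Between $K$ and $\tau$, every BB run has bounded length, because $|X_k|\le C$ on it and each of its epochs lowers $X_k$ by at least $1/C$. Hence at least $n_k/C-1$ fallback runs begin before epoch $k$. Each begins with $|X|\le C_0$.

From the beginning of such a run, consider the following sequence of draws. Use $\omega^+$ as long as it leaves the next epoch a fallback epoch. At the first epoch $j$ where it would not, use $\omega^{++}$. By (8) and (21), this sequence has bounded length. Its conditional probability is thus at least $1/C$.

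By (6) and the choice of $j$,
$$\mu_*(u_1-1)^2e_j^2\ge(1-o(1))\varepsilon,\qquad e_{j+1}^2\ge(1-o(1))u_{m-1}^2e_j^2,$$
where $o(1)$ refers to $h^\circ+r\to0$. We have $\mu\ge3/4$ and $\mu_*<2$. By (18) and (19), $u_1-1<q^2$ and $|u_{m-1}|\ge q^{m-4}$. For small $h^\circ+r$, it follows that
$$\mu e_{j+1}^2\ge\tfrac14q^{2m-12}\varepsilon\ge2^{m/2-5}\varepsilon.$$
Apply (P3) along the successive fallback runs. A positive fraction of them produce such a spike, which proves (20). Part (b) now follows from Lemma 3.

*Step 2: Reaching a start from any large $\eta_0$.* Fix $\varepsilon$ and $\tilde w_0$. Consider the path that uses $t_k=1$ in epoch $0$ and in every BB epoch, and uses $\omega^+$ in every fallback epoch.

For $\eta_0\ge\eta_*$, the first multiplier is $1-\zeta\mu_*\le-pq$. While $h_k>0$, fallback epochs expand by (21), and BB epochs contract. All these multipliers are bounded and stay away from $0$ and $1$, uniformly in $\eta_0$. Hence (8) holds along the path with a larger constant, and $|e_k|\le C(|e_0|+r)$ remains small. After a number of epochs bounded independently of $\eta_0$, all runs have bounded length.

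BB epochs therefore have positive density as long as $h_k>0$. By (3), there is a first $k$ with $h_k\le h^\circ$. Since $k\bar\eta_k\ge\eta_0$, this $k$ is at least $\eta_0/(\eta_*+h^\circ)$. Around that time, the mean changes by $O(1/\eta_0)$ per epoch.

For large $\eta_0$, the next fallback run beginning at some $K\ge k+2$ thus gives a start with $h_K\ge h^\circ/2$. The path up to $K$ has positive probability, and $K\to\infty$ as $\eta_0\to\infty$. Lemma 2 and Step 1 prove (a). ∎

### COMPLEXITY ANALYSIS

**Corollary 1** In the setting of Theorem 3(a),
$$k^{\delta}\cdot\frac1k\sum_{j=1}^k\mathbb E[P(\tilde w_j)-P(w_*)]\longrightarrow\infty.$$
There are accuracies $\Delta\to0$ for which more than $n\Delta^{-1/\delta}$ component gradients are evaluated before the expected sub-optimality stays at or below $\Delta$.

*Proof* Each spike in (20) contributes at least $2^{m/2-6}\varepsilon$ to the sum of the sub-optimalities. Fatou's lemma gives the first claim. It implies that the expected sub-optimality exceeds $k^{-\delta}$ for infinitely many $k$. Take $\Delta=k^{-\delta}$ for these $k$, and note that every epoch computes a full gradient. ∎

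For $b\ge2$ and $m\ge32bn^2$, the problem satisfies the stated hypotheses of Theorem 1 of Shi, Shuib and Alwadood (2026), and their formula gives a contraction factor below $1.2/b$. Their logarithmic complexity bound therefore requires a restriction on $\eta_0$. Without one, it fails even if its constants may depend on $\eta_0$ and on the problem.

## RESULTS AND DISCUSSION

Theorems 1 and 3 match in the exponent. Fix $n\ge2b$, and take $m$ so large that $m\ge32bn^2$ and $2^{m/2-5}\ge800n^4$. On every problem with $\kappa\le2n$, the number of spikes of height $50\kappa^4$ in the first $k$ epochs is almost surely $o(k)$. For each $\delta>0$, some logistic problem in this class produces more than $k^{1-\delta}$ of them with positive probability. The spikes in that example exceed the tolerance by a factor exponential in $m$.

The threshold in Theorem 2 has a simple informal explanation. When the mean exceeds $\eta_*$ by $h$, the logarithm of the error drifts upwards at speed $\Lambda'(\eta_*)h$. BB epochs must occur with frequency about $\Lambda'(\eta_*)h/\beta$ to cancel this drift. Each one lowers the mean by about $D/k$, so $h$ decays like $k^{-c}$. The accumulated drift $k^{1-c}$ dominates random fluctuations of size $k^{1/2}$ exactly when $c<1/2$.

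Both cases of Theorem 2 occur. Lemma 5 gives case (b). For case (a), take $n=m=2$, $b=1$, $\lambda_2=0$ and curvatures $1\pm\sigma$ with small $\sigma>0$. The multipliers are $1-\eta$ and $(1-\eta)^2\pm\sigma\eta^2$. The only critical step size is $2+O(\sigma^2)$. It is regular, and its index is close to $3/(2\log2)$.

The failure can be removed by averaging only the earlier BB steps. If $m\ge8b\kappa^2$, every step from the first BB epoch onwards is then at most $\eta_s$, and (4) gives linear convergence from that epoch.

These are worst-case results. The set $U$, the bound $\varepsilon_0$, the length of $\mathcal J$ and the probability in Theorem 3(a) depend on the example and may be very small. The results do not contradict the experiments of Shi, Shuib and Alwadood (2026), and they do not determine the best linear rate when $\eta_0$ is small.

## CONCLUSION

A large initial step size can keep the running mean of mS2GD-PDSBB above a critical step size forever. On one-dimensional logistic regression problems, this produces recurrent error spikes and rules out every fixed polynomial rate for the expected sub-optimality. For sufficiently long inner loops, the exponent in the number of spikes is optimal. On one-dimensional ridge regression problems that satisfy Assumption 2 and have only regular critical step sizes, almost sure convergence from all initializations holds exactly when no index lies in $(0,1/2)$. Future work could extend this criterion to higher dimensions, where the multipliers become random matrices.
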